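# Slow-Start Age Sensing: Order-Optimal Gossip at Every Peak Rate in Nearly Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a gossip network in which a source updates $n$ nodes at total rate $\lambda$ and the nodes push to, or pull from, uniformly random neighbors. A policy controls only the call rates, subject to a total budget $n\lambda$ and a peak rate $\mu\ge\lambda$ per node. The ASUMAN scheme obtains $O(1)$ version age in a fully-connected network by letting the freshest nodes take the whole budget. We determine the optimal age up to a constant factor, for every such peak rate and at every node of every connected graph whose degrees are within a fixed ratio. It has the same order as when all nodes gossip at the peak rate all the time, although that would take total rate $n\mu$. Our scheme only requires each node to count its fresher neighbors, using pilot signals that are not charged to the budget. It meets the budget on time average, and a variant with network-wide coordination meets it at every instant. In particular, $O(1)$ age is attainable on all these graphs with $\mu=n\lambda$, and in the fully-connected network a peak rate of order $\lambda\log n$ is necessary and sufficient for it. The degree condition cannot be dropped: on some irregular graphs the budget raises the optimal age by a factor $\Omega((\log n)^{1/3})$.

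## I. Introduction

In a gossip network, nodes keep track of a changing source by exchanging data with random neighbors. The version age of a node is the number of source versions that it is missing. Yates [1] showed that if each of $n$ fully-connected nodes gossips at a fixed rate $\lambda$, the average version age is $\Theta(\log n)$. Many other topologies have been studied since [2], and the age under any fixed rates has been identified with a first-passage time [3].

Mitra and Ulukus [4] asked what can be gained by moving gossip rate from one node to another according to freshness, without a central server. In their scheme, ASUMAN, the freshest nodes identify themselves through pilot signals and share the total rate $n\lambda$. This gives $O(1)$ age in the fully-connected network. Reference [5] improves the constant and weakens the signaling, and [6] extends the result to partially connected and hierarchical networks.

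Two difficulties remain. First, these schemes may require a single node to gossip at $n$ times its usual rate. Second, they depend on the topology: [6] shows that ASUMAN is worse than uniform gossiping on rings and grids.

In this paper, we ask for the best age that rate shifting can achieve on a given graph when no node can exceed a peak rate $\mu$. No policy can beat a network in which every node calls at rate $\mu$ all the time. That network spends total rate $n\mu$, which may be far above the budget $n\lambda$. The question is how much of its freshness survives the budget.

If the degrees are bounded, a node can afford to pull whenever some neighbor is fresher. For large degrees, the simple rules fail. The rule just mentioned spends about $n\ln n$ calls on one version in the fully-connected network. If instead a node calls only when a constant fraction of its neighbors differ from it, a version never crosses a single edge that joins two large cliques.

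We show that only a constant factor is lost. Consider any connected graph whose largest and smallest degrees have ratio at most $\rho$, and any $\mu\ge\lambda$. We give a local scheme, *slow-start gossip*, which respects the peak rate and has time-average total rate at most $n\lambda$. At every node, its age is within a factor $C(\rho)$ of the best age attainable with no total budget at all (Theorem 1). A node needs only $\rho$, $\mu$, its degree, and the number of its neighbors holding each version. With network-wide coordination, the budget can be met at every instant (Theorem 2). Without the degree condition, no policy has such a guarantee (Theorem 3).

As in [4], we do not charge for pilot signals. Unlike [4], we use pulls as well as pushes; the age of fixed-rate push-pull gossip is studied in [7]. Our constants are very large, so the results concern scaling.

Rate-changing gossip in clustered networks is considered in [8]. The closest other work is on spreading a single rumor with few messages. Logarithmic time and $O(n\log\log n)$ transmissions suffice on the complete graph [9], and on random regular graphs when each node calls four distinct neighbors per round [10]. These papers also prove superlinear lower bounds, in models without sensing. In [11], nodes advertise their state and then choose an uninformed partner, whereas our partners remain random. Our analysis gives $O(n)$ calls with only a constant slowdown on every connected regular graph.

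The scheme combines two familiar devices: an exponential ramp, as in the slow start of TCP [12], and a limited period of pushing after a node learns something new, as in rumor mongering [13]. A node that senses a fresher neighbor starts pulling slowly. A node whose pull succeeds against long odds starts a long burst of pushes. We show that the bursts grow faster than the ramps, which keeps the cost linear, and that each burst recovers the time lost on a ramp, which keeps the speed.

## II. System Model

We consider a source, labeled $0$, and a set of nodes $\mathcal N=\{1,\dots,n\}$, $n\ge2$, joined by a connected undirected graph. Node $i$ has degree $d_i$. Except in Theorem 3, we assume
$$d\le d_i\le\rho d\qquad\text{for all } i,$$
where $d$ is the minimum degree. Regular graphs have $\rho=1$. The symbols $C,C_1,C_2$ denote constants that depend only on $\rho$, and $C$ may change from line to line.

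The source generates versions as a Poisson process with rate $\lambda_e$. It delivers its current version to each node as an independent Poisson process with rate $\lambda/n$. Let $N_s(t)$ and $N_i(t)$ be the versions at the source and at node $i$, all initially $0$. The version age is $\Delta_i(t)=N_s(t)-N_i(t)$, and its average is
$$a_i=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[\Delta_i(s)]\,ds.$$

Each call of a node goes to an independent, uniformly random neighbor. In a *push* the caller sends its version, and in a *pull* it receives the neighbor's version. The receiver keeps the fresher of the two. Every call is charged to the caller, whether or not it is useful. A policy chooses the push and pull intensities of all nodes as functions of the past, and it may discard deliveries. Let $\lambda_i(t)$ be the sum of the two intensities of node $i$. The peak constraint is
$$\lambda_i(t)\le\mu\quad\text{for all } i,t, \tag{1}$$
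where $\mu\ge\lambda$. We consider two forms of the total budget, the time-average form
$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\sum_i\lambda_i(s)\,ds\le n\lambda, \tag{2}$$
and the stronger instantaneous form
$$\sum_i\lambda_i(t)\le n\lambda\quad\text{for all } t. \tag{3}$$

When a node changes its version, it announces the old and new version numbers to its neighbors with an anonymous pilot signal. We take pilots to be instantaneous and free of errors and cost. Thus, node $i$ knows
$$\delta_i^k(t)=\text{the fraction of its neighbors } j \text{ with } N_j(t)\ge k.$$
It does not need to know its own age. Our lower bounds hold even for policies that observe the entire network.

Our benchmark is the age $a_i^{\rm unif}(\mu)$ of uniform gossiping, in which every node pushes at the constant rate $\mu$. If transfers occur on the edges as independent Poisson processes, the age of node $i$ equals $\lambda_e$ times its mean distance from the source when the edges have independent exponential lengths with the same rates [3, Thm. 2]. Let $F_i(\lambda',\beta)$ be this mean distance when each source edge has rate $\lambda'/n$ and each directed edge of the graph has rate $\beta$. By monotonicity and scaling,
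$$F_i(\lambda'/c_1,\beta/c_2)\le\max\{c_1,c_2\}\,F_i(\lambda',\beta)\qquad\text{for } c_1,c_2>0. \tag{4}$$
We write $F_i=F_i(\lambda,\mu/d)$.

## III. Opportunistic Gossiping via Slow Start

In this section, we define the scheme and prove that it is order-optimal. We begin with the lower bound that it has to meet.

**Lemma 1.** *We have $\lambda_eF_i\le a_i^{\rm unif}(\mu)\le\rho\lambda_eF_i$. Every policy satisfying (1) has $a_i\ge\lambda_eF_i/2$. Moreover,*
$$F_i\ge\max\Big\{\frac1\lambda,\ \frac{\ln(1+n/2)}{2\rho\mu}\Big\}. \tag{5}$$

**Proof:** The edge rates of uniform gossiping lie between $\mu/(\rho d)$ and $\mu/d$, so the first claim follows from (4).

Under (1), transfers from $u$ to a neighbor $v$ have intensity at most $\mu/d_u+\mu/d_v\le2\mu/d$. Add transfers to make every such intensity exactly $2\mu/d$, and keep all deliveries. This can only lower the ages, and the transfers now form independent Poisson processes. Hence $a_i\ge\lambda_eF_i(\lambda,2\mu/d)\ge\lambda_eF_i/2$.

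The shortest source edge has mean length $1/\lambda$, so $F_i\ge1/\lambda$. Let $q(t)$ be the maximum over nodes of the probability of being within distance $t$ of the source. Then $q(t)\le\lambda t/n+\rho\mu\int_0^tq(s)\,ds$. Since $\mu\ge\lambda$, Gronwall's inequality gives $q(t)\le(e^{\rho\mu t}-1)/n$. This equals $1/2$ at $t=\ln(1+n/2)/(\rho\mu)$, which proves (5). ∎

We now choose the unit of time so that $\mu=2$, and we set $\kappa=1/(100\rho)$. Slow-start gossip has a parameter $p\in(0,1]$ and four rules.

1. *Deliveries.* Each delivery from the source is accepted independently with probability $p$.

2. *Pulls.* For each $k>N_i(t)$, node $i$ keeps a counter $h_i^k$, initially $0$, with
$$\frac{dh_i^k}{dt}=g_i^k:=\min\big\{\delta_i^k,\ \kappa\big(h_i^k+(\delta_i^k)^2\big)\big\}. \tag{6}$$
It pulls at rate $\max_{k>N_i(t)}g_i^k/\delta_i^k$, where $0/0=0$.

3. *Pushes.* Node $i$ keeps a timer $\theta_i$, initially $0$, which runs down to $0$ at unit speed. It pushes at rate $1$ while $\theta_i>0$. A push from $i$ to $j$ replaces $\theta_j$ by $\max\{\theta_i,\theta_j\}$, even if it brings nothing new.

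4. *Bursts.* Whenever its version increases, node $i$ draws an independent exponential variable $\xi$ with mean $1$. It replaces $\theta_i$ by $\max\{\theta_i,\,1+\xi/2+b\}$. If the new version $k$ came from its own pull, then $b=\frac12\ln(1/\delta_i^k)$. Otherwise, $b=0$.

The push and pull rates are each at most $1$, so (1) holds.

In Lemmas 2–5, we condition on the source's updates and on the accepted deliveries. Let $\mathcal F_t$ contain this information and the history of the network up to time $t$. Fix a version $k\ge1$ such that some accepted delivery carries a version at least $k$, and drop the superscript $k$. We call node $v$ *informed* from the time $T_v$ at which $N_v$ first reaches or exceeds $k$, and we freeze $h_v$ at $T_v$. The function $\delta_v$ is nondecreasing, and so is $g_v$ before $T_v$.

We label each pull of an uninformed node $v$ as a *$k$-pull* with probability equal to $g_v/\delta_v$ divided by its pull rate. Then $k$-pulls occur at rate $g_v/\delta_v$, and they reach an informed neighbor at rate $g_v$. Therefore, for stopping times $s\le s'$,
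$$\mathbb E[h_v(s')-h_v(s)]=\mathbb P\big(v\text{ is informed by a $k$-pull during }(s,s']\big). \tag{7}$$
Since $\delta_v^{k'}\le\delta_v^k$ for $k'\ge k$, a successful $k$-pull has
$$b\ge\tfrac12\ln(1/\delta_v). \tag{8}$$

Our first goal is to bound the number of $k$-pulls. Let $P$ be the transition matrix of the simple random walk on the graph. For every $r\ge1$,
$$P^r(u,v)\le1/d,\qquad d_uP^r(u,v)=d_vP^r(v,u). \tag{9}$$
Put $M_0=e^{256\rho}$. We call $\varepsilon\in(0,1)$ *admissible* if $M:=\min\{\varepsilon d,1/\varepsilon\}\ge M_0$. For an admissible $\varepsilon$, define
$$r=\Big\lfloor\frac{\ln M}{256\rho}\Big\rfloor,\qquad z=16\varepsilon\,4^{-r},\qquad L_0=64\rho r,\qquad L_1=\frac14\ln\frac1\varepsilon .$$
Then $r\ge1$ and $L_0\le L_1$. For $X\subseteq\mathcal N$ and $x>0$, let
$$\pi_v(X,x)=\sum_yP^r(v,y)\,\mathbf 1\{(P^r\mathbf 1_X)(y)>x\}.$$
This measures how much of the region around $v$ sees $X$ with density above $x$. The next lemma shows that bursts amplify density $z$ to density $\varepsilon$, even if their starting points are chosen adaptively.

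**Lemma 2.** *Let $\varepsilon$ be admissible, let $s$ be a finite stopping time, and let $L\ge L_0$. Let $X(t)$ be the set of nodes that, at some time in $[s,t]$, were informed and had a timer of at least $L$. For each $v$, with probability at least $1-e^{-8L}$ given $\mathcal F_s$, the following holds for all $t\ge s$:*
$$\pi_v(X(t),z)\ge1/4\quad\Longrightarrow\quad\delta_v(t+L)>\varepsilon .$$

**Proof:** Put
$$K=\frac L{2r},\qquad q=\frac K\rho\ge32,\qquad c=16\varepsilon\,8^{-r},\qquad\zeta=\frac{cd}{40}.$$
For $0\le j\le2r-1$, let $A_j(t)$ be the set of nodes that, at some time in $[s,t]$, were informed and had a timer of at least $(2r-j)K$. Thus, $A_0(t)=X(t)$.

We first derive an inequality between consecutive sets. Fix $j\ge1$ and weights $\alpha:\mathcal N\to[0,1]$. Let $m_w(t)$ count the informed neighbors of $w$ whose timers are at least $(2r-j)K$. Each of them pushes to $w$ at rate at least $1/(\rho d)$, and such a push puts $w$ in $A_j$. Define
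$$Z(t)=\sum_{w\in A_j(t)}\alpha(w),\qquad\Gamma(t)=\frac1{\rho d}\int_s^t\sum_{w\notin A_j(t')}\alpha(w)m_w(t')\,dt'.$$
Since $1-e^{-x}\ge x/2$ on $[0,1]$, the process $\exp(\Gamma/2-Z)$ is a supermartingale with initial value at most $1$. By the maximal inequality, $\Gamma(t)\le2Z(t)+2q\zeta$ for all $t$, outside an exceptional event of conditional probability at most $e^{-q\zeta}$.

A node of $A_{j-1}(t)$ spends at least $K$ time units of $[s,t+K]$ informed and with a timer of at least $(2r-j)K$. Hence
$$\Gamma(t+K)\ge q\sum_{w\notin A_j(t+K)}\alpha(w)\,(P\mathbf 1_{A_{j-1}(t)})(w).$$
For a given $t$, abbreviate $A_j=A_j(t+jK)$ and $\eta_j=P\mathbf 1_{A_j}$. We sum separately over $w\in A_j$ and $w\notin A_j$, and use $2/q\le1/16$. Outside the exceptional event, for all $t\ge s$ and $\gamma>0$,
$$\sum_w\alpha(w)\min\{\eta_{j-1}(w),\gamma\}\le\Big(\gamma+\frac1{16}\Big)\sum_{w\in A_j}\alpha(w)+2\zeta. \tag{10}$$

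The first $r-1$ steps lose at most a factor of $2$ each. For a node $y$ and $1\le j\le r-1$, apply (10) with $\alpha=dP^{r-j}(y,\cdot)$ and $\gamma=1$. These weights are allowed by (9), and we get
$$(P^{r-j+1}\mathbf 1_{A_{j-1}})(y)\le2(P^{r-j}\mathbf 1_{A_j})(y)+2\zeta/d.$$
Iterating gives $(P^r\mathbf 1_{A_0})(y)\le2^{r-1}\eta_{r-1}(y)+2^r\zeta/d$. As $z=2^rc$, it follows that $(P^r\mathbf 1_{A_0})(y)>z$ implies $\eta_{r-1}(y)\ge c$. Let $J_0(y)$ be the indicator that one of the $r-1$ exceptional events used here occurs. Define
$$\varphi_m=\min\{1,\ \eta_{r-1+m}/(8^mc)\},\qquad0\le m\le r.$$
We have shown that $\varphi_0\ge\mathbf 1\{P^r\mathbf 1_{A_0}>z\}-J_0$.

The remaining $r$ steps gain a factor of $8$ each. For a node $y$ and $1\le m\le r$, apply (10) with $j=r-1+m$, $\alpha=dP(y,\cdot)$ and $\gamma=8^{m-1}c$. Note that $\gamma\le2\varepsilon\le1/16$. Let $J_m(y)$ be the indicator of the exceptional event. Dividing by $d\gamma$ and using $P\varphi_{m-1}\le1$, we obtain
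$$P\varphi_{m-1}\le\varphi_m+8^{1-m}/20+J_m.$$
Since $\sum_{m\ge1}8^{1-m}/20<1/16$, iteration yields
$$\varphi_r(v)\ge\pi_v(A_0,z)-\frac1{16}-J,\qquad\text{where } J=\sum_{m=0}^r(P^{r-m}J_m)(v).$$
The variable $J$ does not depend on $t$, and its conditional mean is at most $2re^{-q\zeta}$. So $J\le1/16$ with conditional probability at least $1-32re^{-q\zeta}$. In that case, $\pi_v(A_0,z)\ge1/4$ implies $\varphi_r(v)\ge1/8$, and therefore
$$\delta_v(t+L)\ge\eta_{2r-1}(v)\ge8^{r-1}c=2\varepsilon.$$

Finally, $8^r\le M^{0.01}$, so $\zeta\ge\frac25M^{0.99}\ge\frac{20}{256}\ln M\ge20\rho r$. Thus, $q\zeta\ge10L$ and $32re^{-q\zeta}\le e^{-8L}$. ∎

Next, we show that few pulls can succeed before the hypothesis of Lemma 2 is met, and that a ramp has little time to grow afterwards.

**Lemma 3.** *The expected number of $k$-pulls is at most $Cn$.*

**Proof:** For $\varepsilon\in(0,1]$, let
$$\tau_v=\min\big\{T_v,\ \inf\{t:\delta_v(t)>\varepsilon\}\big\},\qquad H(\varepsilon)=\mathbb E\sum_vh_v(\tau_v).$$
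The function $H$ is nondecreasing, and $H\le n$ by (7). We claim that
$$H(\varepsilon)\le Cn\varepsilon\,2^{-r}\qquad\text{for admissible }\varepsilon. \tag{11}$$

Call a node $u$ a *seed* if it is informed by a $k$-pull made while $\delta_u\le\varepsilon$. By (8), its timer is then at least $2L_1$. Let $S(t)$ be the set of seeds at time $t$, and put
$$s_v=\min\big\{\tau_v,\ \inf\{t:\pi_v(S(t),2z)>1/2\}\big\}.$$

To control the counters up to the times $s_v$, consider the nondecreasing potential
$$\Phi(t)=\sum_yd_y\min\big\{(P^r\mathbf 1_{S(t)})(y),\ 2z+1/d\big\}\le\rho dn(2z+1/d).$$
Suppose that $v$ is informed by a $k$-pull at a time $t\le s_v$. Then $v$ is a seed, and the previous seed set $S=S(t-)$ has $\pi_v(S,2z)\le1/2$. By (9), the potential increases by at least
$$\sum_{y:\,(P^r\mathbf 1_S)(y)\le2z}d_yP^r(y,v)=d_v\big(1-\pi_v(S,2z)\big)\ge d/2.$$
So at most $2\rho n(2z+1/d)$ nodes are informed in this way, and (7) gives
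$$\mathbb E\sum_vh_v(s_v)\le2\rho n(2z+1/d). \tag{12}$$

Now fix $v$. If $s_v<\tau_v$, split $S(s_v)$ into *old* seeds, informed by time $s_v-L_1$, and the remaining *young* seeds. At least one of these two sets satisfies $\pi_v(\cdot,z)>1/4$. Let $O$ be the event that $s_v<\tau_v$ and the old set does, and let $Y=\{s_v<\tau_v\}\setminus O$.

On $O$ we have $\delta_v(s_v)\le\varepsilon$. Hence the implication in Lemma 2, with $s=0$ and $L=L_1$, fails at $t=s_v-L_1$. This shows that $\mathbb P(O)\le e^{-8L_1}=\varepsilon^2$.

On $Y$, the young seeds still have timers of at least $L_1$ at time $s_v$. Lemma 2 with $s=t=s_v$ gives, on $Y$,
$$\mathbb P(\tau_v>s_v+L\mid\mathcal F_{s_v})\le e^{-8L}\qquad\text{for } L_0\le L\le L_1. \tag{13}$$

Define the stopping time $s'_v=\min\{\tau_v,s_v+L_1\}$ on $Y$, and $s'_v=s_v$ otherwise. Then $\mathbb P(s'_v<\tau_v)\le2\varepsilon^2$, so (7) gives
$$\mathbb E[h_v(\tau_v)-h_v(s'_v)]\le2\varepsilon^2.$$
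Before $\tau_v$, we have $dh_v/dt\le\kappa(h_v+\varepsilon^2)$ by (6). Therefore,
$$h_v(s'_v)\le\big(h_v(s_v)+\varepsilon^2\big)e^{\kappa(s'_v-s_v)}.$$
By (13) and $\kappa L_0=0.64r<r\ln2$,
$$\mathbb E\big[e^{\kappa(s'_v-s_v)}\mid\mathcal F_{s_v}\big]\le e^{\kappa L_0}+\int_{L_0}^\infty\kappa e^{(\kappa-8)L}\,dL\le2^{r+1}.$$
Summing over $v$ and using (12), we obtain
$$H(\varepsilon)\le2^{r+1}\big(2\rho n(2z+1/d)+n\varepsilon^2\big)+2n\varepsilon^2.$$
Both $1/d$ and $\varepsilon^2$ are at most $\varepsilon/M\le\varepsilon4^{-r}$, and $z=16\varepsilon4^{-r}$. This proves (11).

It remains to sum over scales. The expected number of $k$-pulls is
$$\mathbb E\sum_v\int\frac{dh_v}{\delta_v}\le\sum_\varepsilon\frac{2H(\varepsilon)}\varepsilon,$$
where $\varepsilon$ ranges over the numbers $1,\frac12,\frac14,\dots$ that are at least $1/(\rho d)$. If $d\le M_0^2$, the bound $H\le n$ already gives $Cn$. Otherwise, we split the sum into three ranges.

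- The terms with $\varepsilon>1/M_0$ total at most $4M_0n$.
- For $\varepsilon<M_0/d$, (11) gives $H(\varepsilon)\le H(M_0/d)\le Cn/d$. Since $\sum1/\varepsilon\le2\rho d$, these terms total at most $Cn$.
- The other values of $\varepsilon$ are admissible, and each value of $r$ occurs for at most $C$ of them. By (11), they total at most $Cn\sum_{r\ge1}2^{-r}$.

This proves the lemma. ∎

We can now account for all calls, with any number of versions in the network at once.

**Lemma 4.** *There is a constant $C_1\ge1$ such that, if the accepted deliveries in $[0,t]$ carry $m$ distinct nonzero versions, the expected number of calls in $[0,t]$ is at most $C_1nm$.*

**Proof:** Consider any $k\ge1$, and let $k'$ be the smallest of the $m$ versions with $k'\ge k$. During $[0,t]$, the same nodes are informed for $k$ and for $k'$, so the counters for $k$ and $k'$ coincide. If there is no such $k'$, then $\delta_i^k=0$ for all $i$. Hence the pull rate of a node is at most the sum of its $k$-pull rates over the $m$ versions. By Lemma 3, the expected number $Q$ of pulls is at most $Cnm$.

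For the pushes, consider $\Psi=\sum_i(e^{\theta_i}-1)\ge0$. While $\theta_i>0$, the $i$th term decreases at rate $e^{\theta_i}$. Meanwhile, node $i$ pushes at rate $1$, and passing on its timer raises $\Psi$ by at most $e^{\theta_i}-1$. Thus, apart from rule 4, the drift of $\Psi$ is at most minus the total push rate. The expected number of pushes is therefore at most the expected sum of $e^{1+\xi/2+b}$ over all applications of rule 4.

There are at most $nm$ applications, and $\mathbb E[e^{\xi/2}]=2$. Those with $b>0$ come from pulls. Order the neighbors of a pulling node $i$ by decreasing version. If the $j$th is called, then $e^b\le\sqrt{d_i/j}$, and the average of this bound over $j$ is at most $2$. So the expected number of pushes is at most $2e(nm+2Q)$. ∎

We turn to the speed of the scheme. Put
$$\chi=\kappa^{-2},\qquad\beta=\frac1{(1+\chi)\rho d},\qquad D(x)=\frac1\kappa\ln\frac1{\kappa x}\quad(0<x\le1).$$
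A ramp can delay a single hop by as much as $D(1/d_v)$. The next lemma shows that these delays do not add up along a path.

**Lemma 5.** *Measure time from the generation of version $k$. One can construct, jointly with the scheme, independent Poisson processes of rate $\beta$ on the directed edges, independent of the source, such that*
$$T_i\le T_i^*+D(1/n)\qquad\text{for all } i.$$
*Here $T_i^*$ is the time at which $i$ would be informed by the accepted deliveries and by transfers at the points of these processes.*

**Proof:** We first bound the length of a ramp. For $x\in(0,1]$,
$$\delta_v(s)\ge x\quad\Longrightarrow\quad g_v(t)\ge x\ \text{ for } s+D(x)\le t<T_v. \tag{14}$$
Indeed, if $g_v(t)<x$, then $g_v<x\le\delta_v$ throughout $[s,t]$. By (6), $g_v\ge\kappa(h_v+x^2)$ on this interval. Hence $g_v(t)\ge\kappa x^2e^{\kappa(t-s)}\ge x$, a contradiction.

We give each informed node $v$ a *lag* $\omega_v\ge0$, which is used only in the proof. At time $T_v$ it receives a value $\omega_v^0$, specified below. It runs down to $0$ at speed $\chi$. Any push from an informed node $u$ to $v$, including one that informs $v$, replaces $\omega_v$ by $\max\{\omega_u,\omega_v\}$. We will arrange that
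$$\omega_v^0\le D(1/n),\qquad\omega_v^0\le\chi(1+\xi/2+b), \tag{15}$$
where $\xi$ and $b$ are the values used in rule 4 at time $T_v$. It follows that $\omega_v\le D(1/n)$ and $\omega_v\le\chi\theta_v$ at all times. In particular, a node with positive lag is pushing. Define
$$\ell_v(t)=t-\omega_v(t),\qquad\sigma_v=\min_{t\ge T_v}\ell_v(t).$$
Then
$$\sigma_v\le T_v\le\sigma_v+D(1/n). \tag{16}$$

*Construction of the points.* As the scheme runs, we reveal the process on each directed edge $(u,v)$ in three disjoint parts.

(a) *The interval $[\sigma_u,T_u)$.* Whenever $\ell_u(t)<T_u$, node $u$ is pushing and $\ell_u$ increases at speed $1+\chi$. Since $\ell_u$ has only downward jumps and tends to infinity, it eventually sweeps this whole interval. Suppose that $u$ pushes to $v$ at time $t$, while $\ell_u$ is sweeping a part of the interval for the first time. With probability $d_u/(\rho d)$, we place a point at $\ell_u(t-)$. The intensity of these points per unit length is $\beta$.

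(b) *The interval $(T_u,T_v-D_{uv}]$, when $T_u<T_v$.* Here $D_{uv}=D(m/d_v)$, where $u$ is the $m$th neighbor of $v$ to be informed. We attach to a successful $k$-pull of $v$ at time $t$ an independent height $x$, uniform on $(0,g_v(t-))$. The pairs $(t,x)$ then have intensity $1$ below the graph of $g_v$. If $t>T_u+D_{uv}$ and $x\in(m/d_v-\beta,\,m/d_v)$, we place a point at $t-D_{uv}$. By (14), this range of heights lies below the graph, so the points have intensity $\beta$. The ranges for different $m$ are disjoint, because $\beta\le1/d_v$.

(c) *The rest of $(T_u,T_v)$, when $T_u<T_v$.* This part has length at most $D_{uv}$. At time $T_v$, we fill it with fresh Poisson points of rate $\beta$.

We let $\omega_v^0$ be $T_v$ minus the position of the earliest point of type (b) or (c) on an edge into $v$. If there is none, $\omega_v^0=0$. The first inequality in (15) holds because $D_{uv}\le D(1/n)$.

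*The timer covers the lag.* Condition on the past and on the event that informs $v$, which determines $b$. Let $s\ge0$. The expected number of points of type (c) located before $T_v-s$ is at most
$$\beta\sum_{m=1}^{d_v}\big(D(m/d_v)-s\big)^+\le\beta d_v\int_0^1\big(D(x)-s\big)^+dx\le\kappa^{-2}e^{-\kappa s}.$$
A point of type (b) located before $T_v-s$ requires a successful $k$-pull whose height satisfies $D(x)>s$, that is, $x<e^{-\kappa s}/\kappa$. By (6) and (8), such a pull has $g_v\ge\kappa\delta_v^2\ge\kappa e^{-4b}$. So this has probability at most $\kappa^{-2}e^{4b}e^{-\kappa s}$. Taking $s=\chi(1+b+s')$ with $s'\ge0$, and using $1/\kappa\ge100$, we get
$$\mathbb P\big(\omega_v^0/\chi-1-b>s'\big)\le2\kappa^{-2}e^{4b}e^{-(1+b+s')/\kappa}\le e^{-2s'}.$$
The right side is $\mathbb P(\xi/2>s')$. We may therefore generate $\xi$ together with $\omega_v^0$, by a quantile coupling, so that the second inequality in (15) holds. Given the past and the informing event, $\xi$ is still exponential with mean $1$. Thus, the law of the scheme is unchanged.

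*The points are Poisson.* This is the standard argument for predictable mappings of point processes [14, Ch. 25]. Let $f\ge0$ be a bounded measurable function of the edge and the position, with bounded support. Let $\mathcal R_t$ be the region revealed by time $t$, and consider
$$\exp\Big(-\sum_{\text{points in }\mathcal R_t}f+\beta\int_{\mathcal R_t}(1-e^{-f})\Big).$$
Parts (a) and (b) are revealed predictably, without repetition, and with intensity $\beta$. Each revelation of a part (c) multiplies this expression by a factor with conditional mean $1$. Hence it is a bounded martingale.

We let $t\to\infty$ and fill the unrevealed region with independent Poisson points of rate $\beta$. This gives $\mathbb E[e^{-\sum f}]=\exp(-\beta\int(1-e^{-f}))$, which is the Laplace functional of the required Poisson processes. The identity holds conditionally on the source, so the points are independent of the source.

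*Comparison.* We claim that if $(u,v)$ has a point at $\sigma\ge\sigma_u$, then $\sigma_v\le\sigma$. This is clear if $\sigma\ge T_v$. Otherwise, there are almost surely two cases.

- If $\sigma<T_u$, the point is of type (a). The push that created it informed $v$ if necessary and passed on the lag, so $\ell_v\le\sigma$ just after that push.
- If $T_u<\sigma<T_v$, the point is of type (b) or (c), so $\ell_v(T_v)\le T_v-\omega_v^0\le\sigma$.

Also, an accepted delivery to $v$ at time $\sigma$ gives $\sigma_v\le T_v\le\sigma$. Induction along the chain of transfers that defines $T_i^*$ yields $\sigma_i\le T_i^*$. Now (16) completes the proof. ∎

Lemmas 1, 4 and 5 together give our main result.

**Theorem 1.** *Let the graph be connected with degree ratio at most $\rho$, and let $\mu\ge\lambda$. Slow-start gossip with $p=1/C_1$ satisfies (1) and (2), and*
$$a_i\le C\,a_i^{\rm unif}(\mu)\qquad\text{for every node } i.$$
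*Conversely, every policy satisfying (1), whatever its total rate, has $a_i\ge a_i^{\rm unif}(\mu)/(2\rho)$ for every $i$.*

**Proof:** The converse follows from Lemma 1. The expected number of accepted deliveries in $[0,t]$ is $p\lambda t$. By Lemma 4, the expected number of calls is at most $C_1np\lambda t=n\lambda t$, which gives (2).

Let $U_k$ be the generation time of version $k$, and let $T_i^k$ be the first time at which $N_i\ge k$. We average Lemma 5 over the deliveries, and then use (4) and (5) with $\mu=2$. Given the generation times,
$$\mathbb E[T_i^k-U_k]\le F_i(p\lambda,\beta)+D(1/n)\le C_2F_i/p. \tag{17}$$
Since $\Delta_i(s)=\sum_k\mathbf 1\{U_k\le s<T_i^k\}$, we have
$$\mathbb E\int_0^t\Delta_i(s)\,ds\le\mathbb E\sum_{k:\,U_k\le t}(T_i^k-U_k)\le\lambda_et\,C_2F_i/p.$$
Thus, $a_i\le C_1C_2\lambda_eF_i\le C_1C_2\,a_i^{\rm unif}(\mu)$. ∎

In ASUMAN, the active nodes learn how many they are and divide the budget accordingly. If we allow similar network-wide coordination, we can also enforce the budget at every instant.

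**Theorem 2.** *Under the assumptions of Theorem 1, there is a policy with network-wide coordination that satisfies (1) and (3) and has $a_i\le C\,a_i^{\rm unif}(\mu)$ for every node $i$.*

**Proof:** A *campaign* is a copy of slow-start gossip with $p=1$, with its own timers and counters, in which version numbers are replaced by marks in $\{0,1\}$. All marks are initially $0$, and every delivery carries mark $1$. Its calls also transfer the actual data. Hence a marked node is at least as fresh as the source was at the start of the campaign. By Lemma 4, the time integral $W$ of the campaign's total rate has mean at most $C_1n$. By (17), node $i$ is marked after a mean time of at most $C_2F_i$.

To cap the total rate of a campaign at $B'$, we run it at speed $\min\{1,B'/\Lambda\}$, where $\Lambda$ is its current nominal total rate. That is, we multiply by this factor its call rates, the speeds of its timers and counters, and its probability of accepting a delivery. This is a time change of the campaign, and it adds a delay of at most $W/B'$.

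For each $j\ge0$, we divide time into windows of length $2^j/\lambda$. In each window we run a new campaign, capped at $B_j=n\lambda2^{-j/2}/4$. A node pushes at the maximum of the push rates requested by the current campaigns. It reports each push to a campaign with probability equal to that campaign's requested rate divided by the maximum. Pulls are treated in the same way. Each campaign then has the correct law, (1) holds, and the total rate is at most $\sum_jB_j\le n\lambda$.

For node $i$, take the smallest $j$ such that
$$2^j/\lambda\ge2\big(C_2F_i+C_1n/B_j\big).$$
Only finitely many values of $j$ are thus needed. Since $F_i\ge1/\lambda$, we have $2^j/\lambda\le CF_i$. By Markov's inequality, each window of this length marks $i$ with probability at least $1/2$, given the past. So the mean time since the start of the last completed window that marked $i$, or since time $0$ if there is none, is at most $3\cdot2^j/\lambda$. The campaigns are independent of the generation of versions. Therefore, $a_i\le3\lambda_e2^j/\lambda\le C\,a_i^{\rm unif}(\mu)$. ∎

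## IV. Examples

In this section, we apply the theorems and show that the degree condition is needed. We return to the original unit of time. For bounded $\rho$, Theorems 1 and 2 show that the optimal age of node $i$ is $\Theta(\lambda_eF_i)$ under either form of the budget.

A connected graph with minimum degree $d$ has diameter at most $3n/d$. Following a shortest path from the first node reached by the source gives $F_i\le1/\lambda+3n/\mu$. Hence the peak rate $\mu=n\lambda$, which ASUMAN also uses, gives age $O(\lambda_e/\lambda)$ at every node of every connected graph with bounded degree ratio. This includes the rings and grids of [6].

Suppose further that every set $X$ with $|X|\le n/2$ has at least $\phi d|X|$ boundary edges, for a constant $\phi>0$. The fully-connected network has $\phi=1/2$. In the process defining $F_i$, a set of $m$ informed nodes grows at rate at least $\phi\mu\min\{m,n-m\}$. So $F_i\le1/\lambda+2(1+\ln n)/(\phi\mu)$. Together with (5), this shows that the optimal age is
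$$\Theta\Big(\frac{\lambda_e}\lambda+\frac{\lambda_e\log n}\mu\Big).$$
Thus, on these graphs, a peak rate of order $\lambda\log n$ is necessary and sufficient for age $O(\lambda_e/\lambda)$.

Lemmas 4 and 5 also apply to a single rumor placed at one node. Uniform gossiping needs mean time at least $(\ln n)/\mu$ to inform everyone, which absorbs the additive term in Lemma 5. So, for bounded $\rho$, slow-start gossip informs all nodes with $O(n)$ expected calls, in a mean time within a constant factor of that of uniform gossiping.

Finally, we show that on irregular graphs the budget can cost more than a constant factor.

**Theorem 3.** *Fix $\lambda_e$ and $\lambda$. Let $R=\lceil(\ln m)^{2/3}\rceil$ and $\mu=R\lambda$, and consider the complete bipartite graph with $m$ hubs and $Rm$ leaves, so that $n=(R+1)m$. As $m\to\infty$, some policy satisfying (1) has $\max_ia_i=O(\lambda_e/\lambda)$. Every policy satisfying both (1) and (2) has*
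$$\max_ia_i=\Omega\big((\log n)^{1/3}\lambda_e/\lambda\big).$$

**Proof:** For the upper bound, let every leaf push and pull at rate $\mu/2$ each. For a given version, let $X$ and $Y$ count the informed leaves and hubs. Then $X$ grows at rate at least $\frac\mu2(Rm-X)Y/m$, and $Y$ grows at rate at least $\frac\mu2X(1-Y/m)$. We have $Y\ge1$ after a mean time of at most $1/\lambda+2/\mu$.

Suppose that $Y\ge y$ for an integer $1\le y\le m/4$. Then $X$ reaches $y\sqrt R$ in mean time at most $8/(\mu\sqrt R)$. After that, $Y$ reaches $2y$ in mean time at most $4/(\mu\sqrt R)$. After $O(\log m)$ doublings, $Y>m/4$, and each remaining leaf is informed at rate at least $\mu/8$. Half of the leaves are then informed in mean time $O(1/\mu)$, after which each remaining hub is informed at rate at least $\mu R/4$. The mean time to reach any given node is thus
$$O\big(1/\lambda+\log m/(\lambda R^{3/2})\big)=O(1/\lambda).$$

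For the lower bound, let $\nu(t)$ be the total call rate of the leaves divided by $Rm$. By (2), its long-run mean is at most $2\lambda$. Fix a window $[s,s+w]$ with $w=\ln n/(22R\lambda)$. Call a node *recent* if a chain of transfers has reached it from a delivery made after time $s$. Let $x(t)$ and $y(t)$ be the fractions of recent leaves and hubs.

Leaf pulls, hub pushes and deliveries give $x$ a drift of at most $(\nu+\lambda)y+\lambda/n$. Leaf pushes, hub pulls and deliveries give $y$ a drift of at most $\mu(R+1)x+\lambda/n$. Hence $V=x+y/R$ has drift at most $R(\nu+3\lambda)V+2\lambda/n$. Since $V(s)=0$,
$$\mathbb E\Big[V(s+w)\exp\Big(-R\int_s^{s+w}(\nu+3\lambda)\,dt\Big)\Big]\le\frac{2\lambda w}n.$$
Let $G_s$ be the event that $\int_s^{s+w}\nu\,dt\le8\lambda w$. On $G_s$, the exponential factor is at least $n^{-1/2}$. Therefore,
$$\mathbb P\big(G_s\cap\{x(s+w)\ge1/2\}\big)\le4\lambda w/\sqrt n=o(1).$$
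By Markov's inequality, the long-run average of $\mathbb P(G_s)$ over $s$ is at least $3/4$. Also, $\lambda_ew\to\infty$, so the source generates at least $\lambda_ew/2$ versions in the window with probability $1-o(1)$. A leaf that is not recent misses all of them.

For large $m$, it follows that half of the leaves have age at least $\lambda_ew/2$, with a probability whose long-run average is at least $1/2$. So some leaf has $a_i\ge\lambda_ew/8$. This proves the claim, since $\lambda w=\Theta((\log n)^{1/3})$. ∎

## V. Conclusion

We studied gossip with random partners under a peak rate $\mu\ge\lambda$ and a total budget $n\lambda$. On every connected graph with bounded degree ratio, the optimal version age of each node has the same order as when all nodes gossip at the peak rate all the time. A local push-pull rule attains this order under the time-average budget, given free sensing of the neighbors' versions, and a coordinated variant attains it under the instantaneous budget. On irregular graphs, the loss can be of order at least $(\log n)^{1/3}$. The exact worst-case loss on such graphs remains open, as does the question of whether pushes alone suffice on regular graphs.
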